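# How Often Must a k-Clustering Be Recomputed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent $k$-clustering asks for near-optimal centers at every step of an insertion-only stream, with few changes. We determine how many times the solution must be recomputed. Consider $k$-median, $k$-means, or any fixed power $p\ge1$ of the distances, in a known metric space and with no limit on running time. Suppose the $n$ points have polynomial aspect ratio, $0<\varepsilon\le k$, and $n$ exceeds a fixed polynomial in $k$ and $1/\varepsilon$. Then the worst-case number of reclusterings needed to stay $(1+\varepsilon)$-competitive is
$$\Theta\!\left(\frac{k\log n}{\log(1+\varepsilon)}\right)\ \text{ deterministically,}\qquad \Theta\!\left(\frac{k\log n}{\log(1+\varepsilon\sqrt k)}\right)\ \text{ with randomization,}$$
the latter in expectation against an oblivious adversary. If centers must be points that have already arrived, $O(k\log n/\log k)$ expected reclusterings still suffice for every constant ratio above $2^p$. This threshold is sharp: for every ratio below $2^p$, some streams of length polynomial in $k$ force $\Omega(k\log n)$ reclusterings even when they are known in advance.

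## 1. Introduction

Online clustering with irrevocable decisions has no bounded competitive ratio (Liberty et al., 2016). Lattanzi & Vassilvitskii (2017) proposed letting the algorithm revise its centers and charging it for the revisions. They showed that a constant approximation can be maintained with $O(k^2\log^4n)$ center swaps, and that $\Omega(k\log n)$ swaps may be necessary. Later work has concentrated on the number of swaps.

### 1.1. Reclusterings

Their paper also contains a second measure. In one of its motivating applications, cluster identifiers are features of a learned model, and the model is retrained whenever the clustering changes. Replacing one center then costs as much as replacing all of them. What matters is the number of *reclusterings*, that is, of time steps at which the solution changes at all.

This is the quantity that Lattanzi and Vassilvitskii plot in their experiments, and their analysis bounds it by $O(k\log^4 n)$. We ask how far that bound can be improved. Lower bounds on swaps do not settle the question, because a single reclustering can perform $k$ swaps.

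### 1.2. Our Contributions

In this summary $p\ge 1$ is constant, the aspect ratio is polynomial in $n$, and $0<\varepsilon\le k$. Randomized algorithms face an oblivious adversary, and their reclusterings are counted in expectation.

**Lower bounds (Section 3).** Once $n$ exceeds a fixed polynomial in $k$ and $1/\varepsilon$, ratio $1+\varepsilon$ requires $\Omega(k\log n/\log(1+\varepsilon))$ reclusterings deterministically and $\Omega(k\log n/\log(1+\varepsilon\sqrt k))$ with randomization.

**Matching algorithms (Sections 4 and 5).** Both bounds are attained when centers may be placed anywhere in a known metric space and running time is unrestricted. Randomization is therefore worth exactly a factor $\sqrt k$ in the accuracy parameter. In particular:

- For randomized algorithms, all ratios from $1+k^{-0.49}$ to $k$ cost the same $\Theta(k\log n/\log k)$ reclusterings. Deterministic algorithms need $\Theta(k^{1.49}\log n)$ at the lower end of this range.
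- If $k=n^{\Omega(1)}$ and $\varepsilon$ is constant, $O(k)$ reclusterings suffice for the entire stream. So the $\Omega(k\log n)$ bound for swaps does not extend to reclusterings.

**A threshold for arrived centers (Sections 5 and 6).** Suppose centers must be points that have already arrived. Then $O(k\log n/\log k)$ reclusterings suffice for every constant ratio above $2^p$. For $k$-median and constant ratios above $8$, this is achieved in expected polynomial time. For ratios below $2^p$, we construct streams with $n=k^{O(1)}$ that force $\Omega(k\log n)$ reclusterings even with full knowledge of the future.

### 1.3. Related Work

The closest work is on consistent clustering. Fichtenberger et al. (2021) obtained a constant ratio with $k\,\mathrm{polylog}\,n$ swaps, and Chan et al. (2025) obtained a bound of the same form for ratio $1+\varepsilon$. These results also bound reclusterings. In Euclidean space, one can deduce a bound of $O(k\log^2n/\varepsilon)$ reclusterings, for $\varepsilon\le1$, from the bound on online sensitivities of Cohen-Addad et al. (2023). On the negative side, the construction of Lattanzi & Vassilvitskii (2017) grows its scale by a factor of about $k$ per phase. Read one arrival at a time, it gives $\Omega(k\log n/\log k)$ reclusterings for constant ratio and arrived centers. We know of no earlier matching algorithm, tight dependence on $\varepsilon$, or separation between deterministic and randomized algorithms for this measure.

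Online learning with few switches (Kalai & Vempala, 2005; Altschuler & Talwar, 2018) has a similar goal. There each loss is charged once, whereas here the current solution is evaluated on the whole prefix.

We borrow several tools. The adversaries of Section 3 adapt those for paging (Sleator & Tarjan, 1985; Fiat et al., 1991). Our local radii, and the greedy selection based on them, follow Mettu & Plaxton (2003). The potential in Section 5.2 plays the role of the log-determinant in rarely switching linear bandits (Abbasi-Yadkori et al., 2011). Logarithmic regularization is standard in online learning. Section 6 uses a simple family of induced matchings in the sense of Ruzsa & Szemerédi (1978).

## 2. Preliminaries

Let $(M,d)$ be a finite metric space or a Euclidean space. Points $x_1,\dots,x_n\in M$ arrive in order, where $n\ge k\ge2$. Repetitions are allowed, and nonzero distances between input points lie in $[1,\Delta]$. Let $X_t$ be the multiset of the first $t$ points, let $X=X_n$, and put $\Lambda=\log_2(n\Delta)$.

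Fix $p\ge1$. Hidden constants may depend on $p$. A *solution* is a nonempty set $C$ of at most $k$ centers, and
$$\mathrm{cost}(X_t,C)=\sum_{i\le t}d(x_i,C)^p .$$
We often use $(a+b)^p\le2^{p-1}(a^p+b^p)$, and $\ln(1+ca)\ge c\ln(1+a)$ for $0\le c\le 1$.

Let $\mathrm{opt}_t$ be the minimum cost over $C\subseteq M$. It is nondecreasing in $t$. Let $\mathrm{opt}^{\rm arr}_t$ be the minimum over $C\subseteq X_t$. Moving each center of $C$ to its nearest point of $X_t$ gives a solution $C'\subseteq X_t$ with
$$d(x,C')\le2\,d(x,C)\qquad\text{for all }x\in X_t. \tag{1}$$
Hence $\mathrm{opt}_t\le\mathrm{opt}_t^{\rm arr}\le2^p\mathrm{opt}_t$. The optimum is zero while $X_t$ has at most $k$ distinct points. Afterwards it lies in $[2^{-p},n\Delta^p]$.

## 3. Reclusterings

**Definition 3.1.** An algorithm outputs a solution $C_t$ after seeing $x_t$. A *reclustering* is a time $t$ with $C_t\ne C_{t-1}$.

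**Definition 3.2.** In the *free model* the algorithm knows $M$, may output any $C_t\subseteq M$, and is compared with $\mathrm{opt}_t$. In the *arrived model* it sees only the distances within $X_t$, must output $C_t\subseteq X_t$, and is compared with $\mathrm{opt}_t^{\rm arr}$. It is *$\alpha$-competitive* if, with probability one, its cost is at most $\alpha$ times the benchmark at all times.

For randomized algorithms, the stream is fixed before the coins are tossed.

### 3.1. Lower bounds

**Theorem 3.3.** *There is an absolute constant $c$ such that the following holds in both models, on a uniform metric, whenever $0<\varepsilon\le k$ and $n\ge(2k+1/\varepsilon)^c$.*

*(i) Every deterministic $(1+\varepsilon)$-competitive algorithm makes $\Omega(k\log n/\log(1+\varepsilon))$ reclusterings on some stream of $n$ points.*

*(ii) Every randomized $(1+\varepsilon)$-competitive algorithm makes $\Omega(k\log n/\log(1+\varepsilon\sqrt k))$ expected reclusterings on some stream of $n$ points. This holds even if the ratio is required only in expectation at each time.*

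*Proof.* The space consists of *locations* at pairwise distance $1$. The *weight* of a location is the number of points that have arrived there, and we *raise* it by inserting more. A *hole* is a location without a center, so the cost is the total weight of the holes. Every location receives points at the start, after which the two models allow the same solutions.

Put
$$\delta=8\varepsilon,\quad \lambda=1+\delta,\quad b=\delta\sqrt k,\quad T=\left\lfloor\frac{\ln n}{4\ln\lambda}\right\rfloor,$$
and define $w_0=\lceil1/\delta\rceil$ and $w_{j+1}=\lceil\lambda w_j\rceil$. Then $\lambda w_j\le w_{j+1}\le\lambda^2w_j$.

Both constructions use at most $2k$ locations, each of weight at most $w_{T+m}$, for some $m$ with $\lambda^m\le(1+b)^3$. So they use at most $2kw_0(1+b)^6\sqrt n$ points. For large $c$ this is at most $n$, and also $T\ge\ln n/(8\ln\lambda)$. We pad the stream arbitrarily to length $n$.

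*(i)* Use $k+1$ locations. At the start of round $j=0,\dots,T-1$, all have weight $w_j$. As long as some location has weight $w_j$, the optimum is $w_j$, so no location of weight $w_{j+1}$ can be a hole. We raise a current hole to $w_{j+1}$, and do so $k$ times. Each raise forces a reclustering. Then we raise the remaining location. This gives $kT$ reclusterings in total.

*(ii)* We first choose positive integers $m,\ell$ with
$$2m\ell\le k+\ell,\qquad \ell\ge\frac{k}{20m},\qquad 1+\delta\ell\le\lambda^m\le(1+b)^3. \tag{2}$$
For $k<20$, take $m=\ell=1$. Otherwise take $m=\lceil2\ln(1+b)/\ln\lambda\rceil$ and $\ell=\lfloor k/(2m)\rfloor$. Then $(1+b)^2\le\lambda^m\le(1+b)^3$. Bernoulli's inequality gives $1+b\le\lambda^{\sqrt k}$, so $m\le2\sqrt k+1\le k/2$, and hence $\ell\ge k/(4m)$. Finally, $\delta m\ge2\ln(1+b)\ge2b/(1+b)$, so
$$\delta\ell\le\frac{b^2}{\delta m}\le\frac{b(1+b)}2\le\lambda^m-1 .$$
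This proves (2).

Use $k+\ell$ locations, among them disjoint groups $G_0,\dots,G_{m-1}$ of size $2\ell$. Initially the locations of $G_j$ have weight $w_j$, and those outside the groups have weight $w_{T+m}$. In round $j=0,\dots,T-1$, raise the locations of $G_{j\bmod m}$ from $w_j$ to $w_{j+m}$, one at a time, in a fresh uniformly random order.

Consider one of the first $\ell$ raises of round $j$. Write $w=w_j$, and call a location *light* if its weight is $w$. Just before and just after the raise, between $\ell$ and $2\ell$ locations are light, and all others have weight at least $\lambda w$. Every solution has at least $\ell$ holes, and the optimum is $\ell w$.

Suppose the algorithm has $h$ light holes before the raise. Its cost is at least $\ell w+\delta w(\ell-h)$, so $\mathbb E[h]\ge7\ell/8$. Given the past, the raised location is uniform among the light ones. It is therefore a hole before the raise with probability at least $7/16$.

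If that location is a hole after the raise, the cost is at least $(\ell-1+\lambda^m)w\ge(1+8\varepsilon)\ell w$. By Markov's inequality applied to the excess over $\ell w$, this has probability at most $1/8$.

So a reclustering occurs during the raise with probability at least $1/4$. The expected total is at least
$$\frac{T\ell}{4}=\Omega\!\left(\frac{k\ln n}{m\ln\lambda}\right)=\Omega\!\left(\frac{k\ln n}{\ln(1+\varepsilon\sqrt k)}\right),$$
and some fixed stream attains this expectation. ∎

Repeated points are not essential. Separating the copies of each location by distance $n^{-2}$ increases the optimum by at most $1/n$. The same bounds then hold for distinct points with $\Delta=n^2$, after halving $\varepsilon$.

## 4. Warm up: Deterministic Algorithms

We first need to measure how much new information a stretch of the stream contains.

Let $L_t$ be a nondecreasing sequence within constant factors of $\mathrm{opt}_t$, and fix $\nu\in[1,k]$. *Phase $j$* consists of the times with $2^j\le L_t<2^{j+1}$. Its *budget* is $B=2^j$ and its *price* is $\theta=B/\nu$. The indices of the nonempty phases lie in a range of length $O(\Lambda)$, and $\mathrm{opt}_t=O(k\theta)$ throughout each phase.

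The *radius* of $y\in M$ at time $t$ and price $\theta$ is
$$r_t(y)=\min\bigl\{\rho>0:\ \rho^p\cdot|\{i\le t: d(x_i,y)\le\rho\}|\ge\theta\bigr\}.$$
Unless stated otherwise, we use the price of the current phase.

**Lemma 4.1.**

*(a) The radius is $1$-Lipschitz in $y$ and, for a fixed price, nonincreasing in $t$. Doubling the price at most doubles it.*

*(b) For every solution $C$, we have $d(y,C)^p\le2^{p-1}r_t(y)^p\,\bigl(1+\mathrm{cost}(X_t,C)/\theta\bigr)$.*

*(c) The sum of $r_t(x_i)^p$ over all $i\le t$ with $d(x_i,y)\le2r_t(y)$ is at least $2^{-p}\theta$.*

*Proof.* Part (a) follows from inclusions between balls. For (b), average the inequality $d(y,C)^p\le2^{p-1}(r_t(y)^p+d(x_i,C)^p)$ over the points within distance $r_t(y)$ of $y$. There are at least $\theta/r_t(y)^p$ of them.

For (c), start at $z=y$. While some $x\in X_t$ has $d(x,z)\le r_t(z)$ and $r_t(x)<r_t(z)/2$, move $z$ to $x$. This process stops because $X_t$ is finite. The radii more than halve at each step, so the final ball of radius $r_t(z)$ around $z$ lies within distance $2r_t(y)$ of $y$. It contains at least $\theta/r_t(z)^p$ points, each of radius at least $r_t(z)/2$. ∎

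For times $s<t$ in the same phase, call the interval $(s,t]$ *$S$-novel* if
$$\sum_{s<u\le t}r_s(x_u)^p\ge S\theta .$$
The radii here are measured at the start of the interval. We prove the following lemma in Section 5.2.

**Lemma 4.2.** *For every $S>0$, any family of disjoint $S$-novel intervals has size $O(k\Lambda/\log(1+S))$.*

The algorithm LAZY keeps its solution until the cost exceeds $1+\varepsilon$ times the benchmark. It then switches to an optimal solution.

**Theorem 4.3.** *In the free model, for $0<\varepsilon\le k$, LAZY makes $O(k\Lambda/\log(1+\varepsilon))$ reclusterings. In the arrived model, for constant $\varepsilon>0$, it makes $O(k\Lambda)$.*

*Proof.* Take $L_t=\mathrm{opt}_t$ and $\nu=1$. There are $O(k+\Lambda)$ reclusterings that occur at optimum zero or are the first of their phase, and this is within both bounds. Let $s<t$ be consecutive reclusterings in one phase, and put $E=\sum_{s<u\le t}d(x_u,C_s)^p$.

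In the free model, $E>(1+\varepsilon)\mathrm{opt}_t-\mathrm{opt}_s\ge\varepsilon B$. By Lemma 4.1(b), the interval $(s,t]$ is $\Omega(\varepsilon)$-novel, and Lemma 4.2 applies.

In the arrived model, the same conclusion holds if $E>\varepsilon B/2$. Otherwise $(1+\varepsilon)\mathrm{opt}^{\rm arr}_t<(1+\varepsilon/2)\mathrm{opt}^{\rm arr}_s$. The benchmark stays in $[B,2^{p+1}B]$ during the phase, so this second case occurs only $O(1)$ times in a row. ∎

## 5. Main Algorithm

We now match the randomized lower bound.

### 5.1. Main ideas

LAZY can be forced to recluster by intervals of novelty only about $\varepsilon$, because the adversary can add points exactly where the current solution is poor. We want each reclustering to cost the adversary novelty about $\varepsilon\sqrt k$.

We therefore keep a distribution over solutions, described by a vector that bounds the expected cost of each point. The vector minimizes the total cost plus a small convex penalty. We recompute it when the new points have expected cost about $\varepsilon B$.

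At price $\theta=B/\sqrt k$, one of three things must then have happened:

1. The new points have novelty $\Omega(\varepsilon\sqrt k)$.
2. They are expensive for the new vector too.
3. The new vector serves some neighborhood of old points much better than the old vector did.

Lemma 4.2 limits the first case. In the other two, the penalized optimum increases by $\Omega(\varepsilon\theta)$, which can happen only $O(\sqrt k/\varepsilon)$ times per phase.

### 5.2. Counting novel intervals

Treating each phase separately would lose a logarithm, so we use a potential that carries over between phases.

Choose an integer $H=O(\Lambda)$ such that all radii of input points lie in $(2^{-H},2^H)$, at all times and at all prices between those of the first and last phase. This is possible because $(\theta/n)^{1/p}\le r_t(y)\le\max(\Delta,\theta^{1/p})$ for $y\in X$.

Call a set *$i$-separated* if its pairwise distances exceed $16\cdot2^i$. Let $N_i(t,\theta)$ be the largest size of an $i$-separated subset of $\{y\in X:r_t(y)\le2^i\}$, with radii at price $\theta$. Define
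$$\Phi(t,\theta)=\sum_{i\le H}N_i(t,\theta).$$
The terms with $i\le-H$ vanish, and every term is nondecreasing in $t$. Moreover, for $s\le t$:

> **(G)** If $D\subseteq X$ is $i$-separated and every $y\in D$ has $r_t(y)\le2^i$ and $r_s(y)>2^{i+5}$, then $N_i(t,\theta)\ge N_i(s,\theta)+|D|$.

Indeed, by the Lipschitz property, $D$ can be added to any set counted by $N_i(s,\theta)$.

**Lemma 5.1.** *If $\mathrm{opt}_t=O(k\theta)$, then $\Phi(t,\theta)=O(k\Lambda)$ and $\Phi(t,2\theta)\ge\Phi(t,\theta)-O(k)$.*

*Proof.* Write $r=r_t$. Scan $X$ by increasing radius, and add $y$ to a set $Z$ unless $Z$ already has a point within distance $4r(y)$ of $y$. Then every $y\in X$ has a representative $z\in Z$ with $r(z)\le r(y)$ and $d(y,z)\le4r(y)$.

The balls of radius $2r(z)$ around the points $z\in Z$ are disjoint. At most $k$ of them contain an optimal center. In each of the others, the points within distance $r(z)$ of $z$ contribute at least $\theta$ to the optimum. Thus $|Z|\le k+\mathrm{opt}_t/\theta=O(k)$.

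Take a set attaining $N_i(t,\theta)$. Its representatives have radius at most $2^i$ and pairwise distances above $8\cdot2^i$. In particular $N_i(t,\theta)\le|Z|$, which proves the first claim.

The representatives with $r(z)\le2^{i-2}$ are $(i-1)$-separated, and have radius at most $2^{i-1}$ at price $2\theta$. Hence
$$N_i(t,\theta)\le N_{i-1}(t,2\theta)+|\{z\in Z:2^{i-2}<r(z)\le2^i\}| .$$
Summing over $i$ gives $\Phi(t,\theta)\le\Phi(t,2\theta)+2|Z|$. ∎

For a phase with first time $a$, last time $b$ and price $\theta$, define its *gain* as $\Gamma=\Phi(b,\theta)-\Phi(a,\theta)$. The price doubles $O(\Lambda)$ times in total. Applying Lemma 5.1 at the end of each phase, once for each doubling up to the next phase's price, and telescoping gives
$$\sum_{\text{phases}}\Gamma=O(k\Lambda). \tag{3}$$

**Lemma 5.2.** *In each phase, $\sum_{a<t\le b}r_t(x_t)^p=O\bigl((k+\Gamma)\,\theta\bigr)$.*

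*Proof.* Let $C\subseteq X_b$ be a solution of cost $O(k\theta)$ on $X_b$. Order $C$ by farthest-first traversal (Gonzalez, 1985). Let $\mathrm{sep}(c)$ be the distance from $c$ to its predecessors, which is infinite for the first center. For every $\rho>0$, the centers with $\mathrm{sep}(c)>\rho$ have pairwise distances above $\rho$, and every center is within distance $\rho$ of one of them.

Give time $t$ *level* $i$ if $2^i<r_t(x_t)\le2^{i+1}$. If $d(x_t,C)>2^{i-2}$, then $r_t(x_t)^p\le8^pd(x_t,C)^p$. Such times contribute $O(k\theta)$ in total. Otherwise $x_t$ is within distance $2^{i-1}$ of a center $c$ with $\mathrm{sep}(c)>2^{i-2}$, and we charge $t$ to the pair $(c,i)$.

Suppose $m$ times are charged to $(c,i)$. The last of these points has all $m$ within distance $2^i$, yet its radius exceeds $2^i$. So $m2^{ip}<\theta$, and these times contribute at most $2^p\theta$.

It remains to count the charged pairs. By Lemma 4.1(a), each of them satisfies
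$$\mathrm{sep}(c)>2^{i-2},\qquad r_a(c)>2^{i-1},\qquad r_b(c)<2^{i+2}.$$
For a fixed $c$, all but at most $6+6+2$ of these levels also satisfy
$$\mathrm{sep}(c)>2^{i+4},\qquad r_a(c)>2^{i+5},\qquad r_b(c)\le2^{i}.$$
By (G), at most $N_i(b,\theta)-N_i(a,\theta)$ centers satisfy the stronger conditions at level $i$. So there are at most $14k+\Gamma$ charged pairs. ∎

*Proof of Lemma 4.2.* First let $S\ge S_0:=2^{24p}$. We split the $S$-novel intervals $(s,t]$ into two kinds.

In the first kind, $r_s(x_u)^p\le\sqrt S\,r_u(x_u)^p$ for all $u\in(s,t]$. Then $\sum_{s<u\le t}r_u(x_u)^p\ge\sqrt S\,\theta$. By Lemma 5.2 and (3), there are $O(k\Lambda/\sqrt S)$ such intervals.

In the second kind, some $y\in X$ has $r_s(y)>S^{1/(2p)}r_t(y)$. Then (G) applies to $\{y\}$ on at least
$$\frac{\log_2S}{2p}-6\ \ge\ \frac{\log_2S}{4p}$$
levels, so $\Phi$ increases by that much during the interval. By (3), there are $O(k\Lambda/\log S)$ such intervals.

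Now let $S<S_0$. Within each phase, merge the intervals into blocks of $\lceil S_0/S\rceil$ consecutive ones, including the gaps between them. Radii do not increase with time, so each complete block is $S_0$-novel. There are $O(k\Lambda)$ complete blocks and $O(\Lambda)$ incomplete ones. Hence there are $O(k\Lambda/S)$ intervals, and $S\ge\ln(1+S)$. ∎

### 5.3. From cost vectors to k centers

The next definition lets us treat both models together. Put $\kappa=4^p$.

**Definition 5.3.** For constants $\beta,\gamma\ge1$, a *$(\beta,\gamma)$-relaxation* is a sequence of convex sets $P_t\subseteq\mathbb R_{\ge0}^t$, with $P_t$ known at time $t$, such that:

- **(P1)** If $g\in P_t$ and $s\le t$, then $(g_1,\dots,g_s)\in P_s$.
- **(P2)** Every $g\in P_t$ satisfies $g_i\le\kappa\,(g_j+d(x_i,x_j)^p)$ for all $i,j\le t$.
- **(P3)** For every $g\in P_t$ there is a distribution $\mu$ over solutions allowed at time $t$ with $\mathbb E_{C\sim\mu}\,d(x_i,C)^p\le\gamma g_i$ for all $i\le t$.
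- **(P4)** The value $L_t=\inf_{g\in P_t}\sum_ig_i$ is at most $\beta\,\mathrm{opt}_t$.

By (P1), $L_t$ is nondecreasing, and by (P3) it is at least $\mathrm{opt}_t/\gamma$. So it can be used to define phases.

**Lemma 5.4.** *The free model has a $(1,1)$-relaxation, and the arrived model has a $(2^p,1)$-relaxation. For $p=1$, the arrived model also has a $(2,4)$-relaxation given by a linear program of polynomial size, for which $\mu$ can be sampled in polynomial time.*

*Proof.* In the free model, take the convex hull of the vectors $(d(x_i,C)^p)_{i\le t}$ over all solutions $C\subseteq M$.

In the arrived model, new points create new solutions, which could violate (P1). We therefore impose the constraints of all prefixes at once. Let $P_t$ consist of the vectors $g\ge0$ that satisfy (P2) and the following condition: for every $s\le t$, some distribution over solutions $C\subseteq X_s$ has $\mathbb E\,d(x_i,C)^p\le g_i$ for all $i\le s$. Convexity and (P1)–(P3) are immediate. If $C^*$ attains $\mathrm{opt}_t$, then by (1) the vector $g_i=2^pd(x_i,C^*)^p$ belongs to $P_t$. This gives (P4).

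For the last claim, replace the distribution for prefix $s$ by a feasible solution of the standard $k$-median linear program on $X_s$, in which each $x_i$ has fractional connection cost at most $g_i$. Only (P3) needs a new argument. Given any feasible solution of that program, the rounding of Charikar & Li (2012) samples at most $k$ centers in polynomial time, so that each client's expected distance is at most $4$ times its fractional connection cost. ∎

### 5.4. The algorithm

Fix a $(\beta,\gamma)$-relaxation and $0<\varepsilon\le1$. Define phases from its values $L_t$, and put
$$\theta=\frac B{\sqrt k},\qquad K=24\gamma\kappa^3,\qquad\eta=\frac{\varepsilon\theta}{8K}.$$
The penalized objective and its optimum are
$$F_t(g)=\sum_{i\le t}\varphi\bigl(g_i,\,r_t(x_i)^p\bigr),\qquad V_t=\inf_{g\in P_t}F_t(g),$$
where
$$\varphi(a,R)=(1+\varepsilon)a-\varepsilon R\ln(1+a/R).$$
The function $\varphi$ is convex in $a$, is nonincreasing in $R$, and lies between $a$ and $(1+\varepsilon)a$. Together with (P1), this shows that within a phase $V_t$ is nondecreasing and lies in $[B,4B]$.

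---

**Algorithm 1: Randomized reclustering**

While $X_t$ has at most $k$ distinct points, output them. At every later time $t$:

1. If $t$ is the first time of its phase, or if $\sum_{s<u\le t}h(x_u)>\varepsilon B$, start a new *epoch*:
   - Set $s\leftarrow t$, and deterministically choose $g\in P_s$ with $F_s(g)\le V_s+\eta$.
   - Define $h(y)=\min_{i\le s}\bigl((\gamma g_i)^{1/p}+d(y,x_i)\bigr)^p$.
   - Let $\mu$ be the distribution for $g$ from (P3), and draw $C\sim\mu$.
2. While $\mathrm{cost}(X_t,C)>\gamma(1+6\varepsilon)L_s$, draw a fresh $C\sim\mu$.
3. Output $C$.

---

The epochs and their distributions depend only on the stream, not on the draws. By (P3) and Minkowski's inequality,
$$\mathbb E_{C\sim\mu}\,d(y,C)^p\le h(y)\qquad\text{for all }y\in M. \tag{4}$$

**Lemma 5.5.** *Let $s<t$ be the starts of consecutive epochs in one phase. Then $(s,t]$ is $\frac{\varepsilon\sqrt k}{2K}$-novel, or $V_t-V_s\ge\frac{\varepsilon\theta}{4K}$.*

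*Proof.* Let $g$ and $g'$ be the vectors chosen at times $s$ and $t$. Inside $F_s$, we restrict $g'$ to its first $s$ coordinates. For $i\le s$ put
$$R_i=r_s(x_i)^p,\qquad A_i=R_i+g_i,\qquad A_i'=R_i+g_i'.$$
A direct computation gives
$$J:=F_s(g)+F_s(g')-2F_s\!\left(\frac{g+g'}2\right)=\varepsilon\sum_{i\le s}R_i\ln\frac{(A_i+A'_i)^2}{4A_iA'_i},$$
and every term of the sum is nonnegative.

The midpoint lies in $P_s$, so $F_s(g')\ge V_s-\eta+J$. Since radii do not increase, we also have $V_t+\eta\ge F_t(g')\ge F_s(g')+\sum_{s<u\le t}g'_u$. Therefore
$$V_t-V_s\ \ge\ J+\sum_{s<u\le t}g'_u-2\eta .$$
Assume that $(s,t]$ does not have the stated novelty. It suffices to show that $J$ or $\sum_u g'_u$ is at least $\varepsilon\theta/(2K)$.

By assumption $\sum_{s<u\le t}r_s(x_u)^p<\varepsilon B/(2K)$. The function $h$ defined at time $s$ satisfies $\sum_{s<u\le t}h(x_u)>\varepsilon B$. Hence the set
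$$U=\{u\in(s,t]:h(x_u)\ge K\,r_s(x_u)^p\}$$
has $\sum_{u\in U}h(x_u)>\varepsilon B/2$. If $g'_u\ge h(x_u)/K$ for all $u\in U$, then $\sum_ug'_u\ge\varepsilon B/(2K)$, and we are done.

Otherwise fix $u\in U$ with $g'_u<W/K$, where $W=h(x_u)$. Consider any $i\le s$ with $d(x_i,x_u)\le2r_s(x_u)$. Then $r_s(x_i)\le3r_s(x_u)$, so both $d(x_i,x_u)^p$ and $R_i$ are at most $\kappa W/K$. By (P2),
$$A'_i\le\frac{\kappa W}K+\kappa\left(\frac WK+\frac{\kappa W}K\right)\le\frac{3\kappa^2W}K=\frac{W}{8\gamma\kappa}.$$
On the other hand, the definition of $h$ gives $W\le\kappa(\gamma g_i+d(x_i,x_u)^p)$, so
$$A_i\ge g_i\ge\frac1\gamma\left(\frac W\kappa-\frac{\kappa W}K\right)\ge\frac W{2\gamma\kappa}.$$
Thus $A_i\ge4A'_i$, and index $i$ contributes at least $\varepsilon R_i\ln(25/16)$ to $J$. Summing over these indices with Lemma 4.1(c) gives
$$J\ge\varepsilon\,2^{-p}\theta\ln(25/16)\ge\frac{\varepsilon\theta}{2K}.\qquad∎$$

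**Theorem 5.6.** *Against an oblivious adversary, the following randomized algorithms exist.*

*(i) In the free model, for $0<\varepsilon\le k$: a $(1+\varepsilon)$-competitive algorithm with $O(k\Lambda/\log(1+\varepsilon\sqrt k))$ expected reclusterings.*

*(ii) In the arrived model, for every constant $\alpha>2^p$: an $\alpha$-competitive algorithm with $O(k\Lambda/\log k)$ expected reclusterings.*

*(iii) For $p=1$ and constant $\alpha>8$: an algorithm as in (ii) that runs in expected polynomial time.*

*Proof.* We analyze Algorithm 1 for $\varepsilon\le1$, starting with the number of epochs. The value $V_t$ increases by at most $3B$ in a phase. So the second alternative of Lemma 5.5 occurs at most $12K\sqrt k/\varepsilon$ times per phase. By Lemma 4.2, the number of epochs is
$$O\!\left(\Lambda+\frac{\sqrt k\,\Lambda}{\varepsilon}+\frac{k\Lambda}{\log(1+\varepsilon\sqrt k)}\right)=O\!\left(\frac{k\Lambda}{\log(1+\varepsilon\sqrt k)}\right),$$
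where we used $\ln(1+\varepsilon\sqrt k)\le\varepsilon\sqrt k$. The at most $k$ initial reclusterings are also within this bound.

Next we count the draws in an epoch with first time $s$ and last time $e$. We have $\sum_ig_i\le F_s(g)\le(1+\varepsilon)L_s+\eta\le(1+2\varepsilon)L_s$. By (P3) and (4),
$$\mathbb E_{C\sim\mu}\,\mathrm{cost}(X_e,C)\le\gamma(1+2\varepsilon)L_s+\varepsilon B\le\gamma(1+3\varepsilon)L_s .$$
Call a draw *good* if its cost on $X_e$ is at most $\gamma(1+6\varepsilon)L_s$. A good draw is kept until the epoch ends. By Markov's inequality, each draw is good with probability at least $3\varepsilon/7$.

For the $(1,1)$-relaxation we can say more. Every solution costs at least $L_s=\mathrm{opt}_s$ on $X_e$. Applying Markov's inequality to the excess over $L_s$ shows that each draw is good with probability at least $1/2$.

The expected number of draws per epoch is thus at most $2$ in the free model, and $O(1/\varepsilon)$ in general. Step 2 terminates with probability one, and it ensures
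$$\mathrm{cost}(X_t,C_t)\le\gamma(1+6\varepsilon)L_s\le\beta\gamma(1+6\varepsilon)\,\mathrm{opt}_t .$$

For (i), run the algorithm with parameter $\min(\varepsilon,1)/6$. This also covers $1<\varepsilon\le k$, because there $\ln(1+\varepsilon\sqrt k)\le3\ln(1+\sqrt k)$. For (ii) and (iii), use the other two relaxations of Lemma 5.4 with a small constant $\varepsilon$. In (iii), $L_t$ is the value of a linear program. Choosing $g$ means minimizing an explicit convex function over the same feasible region to additive error $\eta$, which takes polynomial time. ∎

## 6. The Threshold for Arrived Centers

Is the factor $2^p$ in Theorem 5.6(ii) necessary? We show that it is, even for an algorithm that knows the stream. The construction repeatedly offers a new center that is too good to refuse, while keeping all earlier offers useless.

**Theorem 6.1.** *Fix $1\le\alpha<2^p$. For every sufficiently large $k$, there is a stream with $n=k^{O(1)}$ and $\Delta=2$ on which every sequence of solutions $C_t\subseteq X_t$ with $\mathrm{cost}(X_t,C_t)\le\alpha\,\mathrm{opt}^{\rm arr}_t$ has $\Omega(k\log k)=\Omega(k\log n)$ reclusterings.*

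*Proof.* Choose an integer $q\ge2$ with $2^p(q-1)/(q+1)>\alpha$, and let $D=\lfloor\log_qk\rfloor\ge2$. Take $k+q-1$ locations, and identify $q^D$ of them with $\mathbb Z_q^D$. A *line in direction $i$* is a set of $q$ vectors that differ only in coordinate $i$. Define
$$U_i=\Bigl\{v\in\mathbb Z_q^D:\sum_{j\ne i}v_j=0\Bigr\},\qquad i=1,\dots,D.$$
The set $U_i$ is a disjoint union of $q^{D-2}$ lines in direction $i$. Every line in another direction meets it exactly once.

For each $i$ and each of these lines in $U_i$, create a *hub* at distance $1$ from the $q$ locations of the line. All other distances between distinct locations or hubs are $2$. This is a metric, and there are $N=Dq^{D-2}=\Omega(k\log k)$ hubs.

Let $w_i=\lceil2^p\rceil^iN$. Round $i=1,\dots,D$ first brings the locations of $U_i$ to weight $w_i$, and all other locations to weight $w_{i+1}$. It then processes the lines of $U_i$ in turn. For each line, it inserts one point at the hub and then raises the line's locations to $w_{i+1}$. Every location ends the round with weight $w_{i+1}$. The stream has length $(k+q-1)w_{D+1}+N=k^{O(1)}$.

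Consider the moment a hub arrives in round $i$. Write $w=w_i$, and call the locations of weight $w$ *light*. The new hub together with the $k-1$ locations outside its line is a solution of cost at most $qw+2^pN\le(q+1)w$.

Now take any solution that omits the new hub, and suppose it uses $j$ earlier hubs. It omits at least $q-1+j$ locations. An earlier hub from this round is at distance $1$ from no light location. A hub from a previous round is at distance $1$ from at most one, since all light locations lie in $U_i$.

Hence at least $q-1$ omitted locations either have weight at least $2^pw$, or are light and at distance $2$ from every center. The solution costs at least $2^p(q-1)w>\alpha(q+1)w$.

So every hub must enter the solution at the moment it arrives, which forces $N$ reclusterings. ∎

Suppose $n$ and $\Delta$ are bounded by a sufficiently large fixed polynomial in $k$. By Theorems 3.3, 4.3, 5.6 and 6.1, the optimal expected number of reclusterings in the arrived model is then $\Theta(k\log k)$ for every constant $\alpha\in(1,2^p)$, and $\Theta(k)$ for every constant $\alpha>2^p$.

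## 7. Conclusions and Future Work

For long streams of polynomial aspect ratio, we determined the trade-off between accuracy and reclusterings in the free model, with and without randomization. In the arrived model, the bound $O(k\log n/\log k)$ holds for constant ratios above $2^p$ and fails below it.

Three questions remain. We do not know what happens at ratio exactly $2^p$. Our upper bounds combine $n$ and $\Delta$ in one logarithm, and their separate roles are open when $\Delta$ is superpolynomial. Finally, Algorithm 1 may replace all $k$ centers at each reclustering, and it would be interesting to know whether a single algorithm can be optimal in both reclusterings and swaps.
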